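# Byzantine-Resilient Task Replication with Two Batches of Local Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed computation with up to $s$ Byzantine workers, where every sub-task is replicated at $s+u$ workers, $1\le u\le s$. A central node, under no communication constraints, must recover every result exactly while computing few sub-tasks locally. Existing protocols choose each local computation after seeing the previous one, and we ask how much of this adaptivity is needed. The known lower bound is $\min\{k^*,\lfloor s/u\rfloor\}$, where $k^*$ is the largest $k$ for which the job allocation matrix has a $k\times uk$ sub-matrix of 1's. We show that, for every allocation, two batches of parallel local computations come within one computation of this bound. The extra computation is necessary for some balanced allocation, and it can be avoided for cyclic allocations. With a single batch, cyclic allocations need exactly $\lfloor s/u\rfloor$ computations, which can be nearly twice as many, while $\min\{3k^*+2,\lfloor s/u\rfloor\}$ suffice for every allocation.

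## I. Introduction

A central node that outsources a computation can protect itself against $s$ malicious workers by giving each sub-task to $2s+1$ workers and taking a majority [1]. Hofmeister et al. [2] showed, for gradient coding with fractional repetition, that replication $s+u$ is enough if the central node computes $M=\lfloor s/u\rfloor$ sub-tasks itself. Jain et al. [3] treated general allocations, and Wüllner et al. [4] recently achieved $M$ local computations for all of them.

Rajesh, Karamchandani and Prabhakaran [5] considered the setting in which every individual result is required, and found that a staggered allocation can lower this cost. They proved the lower bound $\min\{k^*,M\}$, where $k^*$ is the largest $k$ such that some $k$ sub-tasks have $uk$ workers in common. They also gave a protocol for balanced allocations, with an explicit matching bound for cyclic allocations in which the number of workers divides the number of sub-tasks.

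The protocols in [2]–[5] are sequential: they compute a sub-task, discard the workers it exposes, and only then select the next one. Since local computations are expensive, this can add a long delay even when the central node has enough trusted processors to run them together. We therefore ask: *how many local computations are needed if they must be issued in a few parallel batches, and does the gain from staggering survive?*

The table summarizes our answer for allocations in which every sub-task has exactly $s+u$ workers.

| Batches | Every allocation | Cyclic allocations |
|---|---|---|
| One | at most $\min\{3k^*+2,M\}$ | exactly $M$ |
| Two or more | at most $\min\{k^*+1,M\}$ | exactly $\min\{k^*,M\}$ |

Thus all batches after the second together save at most one computation, and we give a balanced allocation for which two batches do need $k^*+1$. For cyclic allocations, a single batch loses the entire gain from staggering and a second batch restores all of it. Our protocols run in polynomial time and do not need the value of $k^*$.

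Our approach is to list all result vectors that could explain the responses and then prune the list. Soleymani et al. [6] pruned a list by trusted evaluations in coded computing, using the algebraic structure of polynomial tasks. Here the tasks are arbitrary. We also borrow from exact learning: Bondy's observation that $m$ coordinates distinguish $m+1$ vectors [7], specifying sets [8], and stars [9]. Our contribution is to control the number of batches through all-ones sub-matrices of the allocation.

Section II sets up the model and Section III gives lower bounds. Section IV presents and analyzes the two-batch protocols. Section V treats a single batch.

## II. Problem Setting

We use the model of [5]. There are $p$ sub-tasks, with arbitrary results in an alphabet $\Sigma\supseteq\{0,1\}$, and $n$ workers, of which at most $s$ are malicious. The job allocation matrix $\mathbf A\in\{0,1\}^{p\times n}$ assigns sub-task $i$ to a set $N_i$ of workers. Throughout,
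$$|N_i|=\rho=s+u,\qquad 1\le u\le s,\qquad M=\lfloor s/u\rfloor .$$
The allocation is *balanced* if all workers have equally many sub-tasks. It is *cyclic* if $p\ge n$ and $N_i=\{i,\dots,i+\rho-1\}$ modulo $n$. We write $[m]=\{1,\dots,m\}$ and $N(R)=\bigcap_{i\in R}N_i$, with $N(\emptyset)=[n]$. By the definition of $k^*$,
$$|N(R)|\ge u|R|\quad\Longrightarrow\quad |R|\le k^*. \tag{1}$$

A local computation reveals the true result of a chosen sub-task. Protocols are deterministic, may communicate freely with the workers, and must always output all $p$ results correctly. We consider two figures of merit.

- **Batches:** the number $r$ of stages of local computation. All sub-tasks in a batch are selected before any of their results is seen.
- **Local computations:** the worst-case total size of the batches. Its minimum over protocols with at most $r$ batches is denoted by $c_r(\mathbf A)$.

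Fix a *response table*, consisting of one reported value for each worker and each of its sub-tasks. For $x\in\Sigma^p$, let $B(x)$ be the set of workers with at least one report that differs from $x$. The *candidates* are the members of
$$\mathcal L=\{x\in\Sigma^p:|B(x)|\le s\}.$$
This set is finite, because each coordinate of a candidate is reported by at least $u$ workers, and it contains the true result vector.

Conversely, any candidate $x$ can be the truth, with $B(x)$ malicious and all workers answering every request according to the table. Further communication then reveals nothing. The central node's problem is therefore to identify a member of $\mathcal L$ by reading its coordinates. We say that a set $S$ of sub-tasks *separates* $Y\subseteq\mathcal L$ if any two distinct members of $Y$ differ somewhere in $S$.

## III. Local Computation Lower Bounds

We first recall the bound of [5], which adapts the symmetrization attack of [2].

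**Proposition 1** ([5]). *For every $r$, we have $c_r(\mathbf A)\ge\min\{k^*,M\}$.*

*Proof.* Take $k=\min\{k^*,M\}$ sub-tasks and disjoint groups $G_1,\dots,G_k$, each of $u$ workers common to these sub-tasks. Group $G_i$ reports 1 on the $i$th of them, and all other reports are 0. The zero vector is a candidate since $uk\le s$. So is each of the $k$ corresponding unit vectors, since it contradicts $\rho-u=s$ workers. If the truth is zero, all $k$ sub-tasks must be computed. ∎

Against few batches, the adversary can do better by arranging the candidates in a chain.

**Proposition 2.** *Every cyclic allocation has $c_1(\mathbf A)\ge M$.*

*Proof.* Put $g=n-\rho$. For $i\in[M]$, let $\tau_i=iu+g+1\le n$. Sub-task $\tau_i$ is assigned to the workers $w\le iu$, who report 0 on it, and the workers $w>iu+g$, who report 1. All other reports are 0.

For $0\le j\le M$, let $x^j$ be 1 on $\tau_1,\dots,\tau_j$ and 0 elsewhere. Consider the $n-s$ workers $w$ with $ju<w\le ju+u+g$. Such a worker satisfies $w>iu$ when $i\le j$, and $w\le iu+g$ when $i>j$. All its reports therefore agree with $x^j$, so $x^j\in\mathcal L$. As $x^{i-1}$ and $x^i$ differ only at $\tau_i$, a single batch must contain every $\tau_i$. ∎

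A chain can also push two batches above Proposition 1. The construction is in Appendix A.

**Proposition 3.** *For $s=10$ and $u=1$, there is a balanced allocation with $k^*=3$ and $c_2(\mathbf A)\ge4$.*

## IV. Two Batches

Our main result is the following.

**Theorem 1.** *For every allocation with replication $s+u$,*
$$\min\{k^*,M\}\le c_2(\mathbf A)\le\min\{k^*+1,M\}.$$

We first bound the list, then describe the protocol, and prove the theorem in Section IV-D.

### A. The List of Candidates

For nonempty $Y\subseteq\mathcal L$, let $K(Y)=\bigcap_{x\in Y}B(x)$. These workers are known to be malicious once the truth is known to lie in $Y$. The next lemma charges each local computation for $u$ further malicious workers, plus one for each known malicious worker who does not hold the computed sub-task.

**Lemma 1.** *Let $\emptyset\ne Y\subseteq\mathcal L$ and $K\subseteq K(Y)$. Then $(|Y|-1)u\le s-|K|$. Moreover, $Y$ is separated by a set $S$ of at most $|Y|-1$ sub-tasks, each nonconstant on $Y$, such that*
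$$\sum_{i\in S}\bigl(u+|K\setminus N_i|\bigr)\le s-|K|. \tag{2}$$

*Proof.* We use induction on $|Y|$. For a singleton, take $S=\emptyset$.

Otherwise, choose a sub-task $i$ that is nonconstant on $Y$ and a value $a$ that it takes on $Y$. Split $Y$ into $Y'=\{x\in Y:x_i=a\}$ and $Y''=Y\setminus Y'$. Let $C$ be the set of workers reporting $a$ on $i$. Then
$$K'=K\cup(N_i\setminus C)\subseteq K(Y'),\qquad K''=K\cup C\subseteq K(Y'').$$
The sets $K'$ and $K''$ have intersection $K$ and union $K\cup N_i$, so
$$(s-|K'|)+(s-|K''|)+u+|K\setminus N_i|=s-|K|.$$
Apply the induction hypothesis to $(Y',K')$ and $(Y'',K'')$, and let $S$ consist of $i$ and the two resulting sets. Since $K\subseteq K'\cap K''$, all the claims follow by addition. ∎

**Corollary 1.** *There are at most $M+1$ candidates, and $c_1(\mathbf A)\le M$.*

**Remark 1.** The bound $M+1$ also holds for the table restricted to its first $i$ sub-tasks. Hence $\mathcal L$ can be computed in polynomial time, by extending candidates one coordinate at a time using reported values.

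Lemma 1 gives a criterion for the total cost to stay within $k^*$.

**Lemma 2.** *Let $Y\subseteq\mathcal L$ be nonempty and constant on a set $Q$ of sub-tasks. Let $K=K(Y)$, and let $S$ be given by Lemma 1. If*
$$|K|+|K\cap N(Q)|\ge s+u|Q|, \tag{3}$$
*then $|Q|+|S|\le k^*$.*

*Proof.* The sets $Q$ and $S$ are disjoint. By (2) and (3),
$$|N(Q\cup S)|\ge|K\cap N(Q)|-\sum_{i\in S}|K\setminus N_i|\ge u|Q|+u|S|.$$
Now apply (1). ∎

### B. Two-Batch Protocol

Fix a reference vector $z\in\Sigma^p$, which need not be a candidate. A candidate $x$ *deviates* at $i$ if $x_i\ne z_i$. Let $P$ be an inclusion-minimal set of sub-tasks such that every candidate other than $z$ deviates somewhere in $P$. If $P$ is empty, the truth is $z$, so we assume it is nonempty.

For $j\in P$, let $D_j$ be the set of workers in $N_j$ who do not report $z_j$. Define
$$U=\bigcup_{j\in P}D_j,\qquad D_j^\circ=D_j\setminus\bigcup_{i\in P\setminus\{j\}}D_i,\qquad d=\max_{j\in P}|D_j|.$$
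We will repeatedly use the following facts: $D_j\subseteq B(x)$ if $x_j=z_j$, and $N_j\setminus D_j\subseteq B(x)$ if $x$ deviates at $j$. Two distinct members of $P$ are *linked* if some candidate deviates at both.

**Lemma 3.** *For every $j\in P$, some candidate deviates at $j$ and nowhere else in $P$, and*
$$|D_j^\circ|\ge u+|U\setminus N_j|. \tag{4}$$
*Moreover, $|P|\le k^*$.*

*Proof.* The candidate $x$ exists by the minimality of $P$. It satisfies $B(x)\supseteq(U\cup N_j)\setminus D_j^\circ$. Hence $s\ge\rho+|U\setminus N_j|-|D_j^\circ|$, which is (4). The sets $D_j^\circ$ are disjoint subsets of $U$, so
$$|N(P)|\ge|U|-\sum_{j\in P}(|D_j^\circ|-u)\ge u|P|,$$
and (1) applies. ∎

Given a labeling $P=[q]$, put $U_j=D_1\cup\dots\cup D_j$, with $U_0=\emptyset$. Let $Y_j$ be the set of candidates whose first deviation in $P$ is at $j$. It is nonempty by Lemma 3, and
$$K_j:=U_{j-1}\cup(N_j\setminus D_j)\subseteq K(Y_j).$$

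**Protocol 1** (Two-Batch Protocol).

1. Collect all responses and compute $\mathcal L$. Let $z_i$ be a most frequently reported value of sub-task $i$, and find $P$.
2. Label $P=[q]$ so that $|D_1|=d$ and, if sub-task 1 is linked to any member of $P$, it is linked to sub-task 2.
3. Let $t\ge1$ be the least index with $|U\setminus U_t|\le d$. Compute sub-tasks $1,\dots,t$ as the first batch, and let $Y$ be the set of candidates that agree with the results.
4. If some result differs from $z$, obtain $S$ from Lemma 1 applied to $(Y,K(Y))$. Otherwise, obtain $S_j$ from Lemma 1 applied to $(Y_j,K_j)$ for each $j>t$, and let $S=\bigcup_{j>t}(\{j\}\cup S_j)$.
5. Compute $S$ as the second batch, and output the remaining candidate.

In both branches of step 4, $S$ separates $Y$. In the second branch, this holds because $Y$ consists of the sets $Y_j$ with $j>t$ and possibly $z$. So the protocol is correct, and it remains to bound $t+|S|$.

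### C. A Counting Lemma

The following lemma verifies (3) when a first-batch result differs from $z$ and a reserve $E$ of at least $d$ dissenting workers is available.

**Lemma 4.** *Let $Q\subseteq P$. Let $Y\subseteq\mathcal L$ be nonempty and constant on $Q$, with its members deviating at $j\in Q$, and put $K=K(Y)$. Let $E\subseteq U$ satisfy*
$$|E|\ge d,\qquad E\cap D_j\subseteq K,\qquad E\cap D_i^\circ=\emptyset\quad\text{for all }i\in Q.$$
*If $E\subseteq K$, or if $j$ is linked to another member of $Q$, then (3) holds.*

*Proof.* Define two functions on the workers:
$$F=\mathbf 1_K+\mathbf 1_{K\cap N(Q)},\qquad f=\mathbf 1_{N_j}+\mathbf 1_E+\sum_{i\in Q\setminus\{j\}}\bigl(\mathbf 1_{D_i^\circ}-\mathbf 1_{U\setminus N_i}\bigr).$$
The left side of (3) is $\sum_wF(w)$. By (4), $\sum_wf(w)\ge s+u|Q|+d$. It suffices to show that $\sum_w f(w)\le\sum_w F(w)+d$.

For $w\notin U$, we have $f(w)=\mathbf 1_{N_j}(w)\le F(w)$, because $N_j\setminus D_j\subseteq K$.

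For $w\in U$, let $\mu(w)$ be the number of sub-tasks in $Q$ not assigned to $w$. Let $E'$ be the disjoint union of $E$ and the sets $D_i^\circ$ with $i\in Q\setminus\{j\}$. Then
$$f(w)=1+\mathbf 1_{E'}(w)-\mu(w).$$
If $w\in K$, this is at most $2-\mu(w)\le F(w)$. Thus $f$ exceeds $F$ only on
$$Z=\{w\in U\setminus K:f(w)>0\}.$$
There are two possibilities for $w\in Z$.

- If $w\in N_j$, then $w\in D_j\setminus K$. Hence $w\notin E'$, which forces $\mu(w)=0$.
- If $w\notin N_j$, then $f(w)>0$ forces $w\in E'$ and $\mu(w)=1$.

In both cases $f(w)=1$, and $w\in N_h$ for every $h\in Q\setminus\{j\}$. It remains to prove $|Z|\le d$.

If the members of $Y$ deviate at some $h\in Q\setminus\{j\}$, then $Z\subseteq N_h\setminus K\subseteq D_h$, and we are done. So assume that $D_h\subseteq K$ for all $h\in Q\setminus\{j\}$.

If $E\subseteq K$, then $E'\subseteq K$. The second possibility above cannot occur, so $Z\subseteq D_j$.

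Otherwise, some candidate $y$ deviates at both $j$ and some $h\in Q\setminus\{j\}$. Then $B(y)$ contains both $Z\subseteq N_h\setminus D_h$ and $N_j\setminus D_j$. These two sets are disjoint, since the first avoids $K$ and the second lies in $K$. Therefore $|Z|\le s-(\rho-|D_j|)<d$. ∎

### D. Proof of Theorem 1

The lower bound is Proposition 1. We show that Protocol 1 has $t+|S|\le k^*+1$, according to the outcome of the first batch.

*Case 1: all results agree with $z$.* For $j>t$, the definition of $K_j$ gives
$$s-|K_j|=|U_j\setminus U_{j-1}|-u-|U_{j-1}\setminus N_j|.$$
Apply (2) to each $S_j$, use $U_t\subseteq U_{j-1}\subseteq K_j$, and sum over $j>t$. This yields
$$\sum_{i\in S}\bigl(u+|U_t\setminus N_i|\bigr)\le|U\setminus U_t|\le d.$$
The set $S$ is disjoint from $[t]$. Put $R=S\cup\{2,\dots,t\}$. By the last inequality and (4),
$$|N(R)|\ge|U_t|-\sum_{i=2}^t(|D_i^\circ|-u)-(d-u|S|).$$
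The sets $D_1,D_2^\circ,\dots,D_t^\circ$ are disjoint subsets of $U_t$, and $|D_1|=d$. So $|N(R)|\ge u|R|$, and (1) gives $t-1+|S|\le k^*$.

*Case 2: sub-task 1 agrees with $z$, but some $j\in\{2,\dots,t\}$ does not.* Here $D_1\subseteq K(Y)$. Lemma 4 applies with $Q=\{2,\dots,t\}$ and $E=D_1$, and Lemma 2 gives $t-1+|S|\le k^*$.

*Case 3: sub-task 1 differs from $z$, and $t\le2$.* As $z_1$ is a most frequent report, at most $\rho/2$ workers reported the true value. Hence $|K(Y)\cap N_1|\ge\rho/2$, so (3) holds with $Q=\{1\}$. Lemma 2 gives $1+|S|\le k^*$, and $t\le2$ completes this case.

*Case 4: sub-task 1 differs from $z$, and $t\ge3$.* Take $Q=[t-1]$, $j=1$ and $E=U\setminus U_{t-1}$. The set $E$ avoids $D_i$ for every $i\in Q$, and $|E|>d$ by the minimality of $t$.

If sub-task 1 is linked to some member of $P$, it is linked to $2\in Q$. If it is not, every member of $Y$ agrees with $z$ on $P\setminus\{1\}$, and so $E\subseteq K(Y)$. Either way Lemma 4 applies, and Lemma 2 gives $t-1+|S|\le k^*$.

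Finally, the central node can simulate Protocol 1 on each of the at most $M+1$ candidates. If the worst case exceeds $M$, it uses the single batch of Corollary 1 instead. ∎

### E. Cyclic Allocations

Proposition 3 shows that the additive 1 in Theorem 1 cannot be removed in general. It can be removed whenever $k^*$ is more than half of $M$.

**Theorem 2.** *If $2k^*>M$, then $c_2(\mathbf A)=\min\{k^*,M\}$. Every cyclic allocation satisfies $2k^*>M$.*

*Proof.* By Corollary 1, $|\mathcal L|\le2k^*$. This time, let $z_i$ be a most frequent value of coordinate $i$ *among the candidates*. Choose $P$ as before, and order it greedily, each time taking the sub-task at which the most not-yet-covered candidates deviate. The sizes $m_j=|Y_j|$ then satisfy $m_1\ge\dots\ge m_q\ge1$. Put
$$k=\max\{q,\lceil|\mathcal L|/2\rceil\},\qquad b=\min\{m_1,k\},\qquad t=\min\{q,k+1-b\}.$$
Lemma 3 gives $k\le k^*$. If $k>M$, use Corollary 1. Otherwise, compute $[t]$ as the first batch and let $Y$ be the set of remaining candidates. If $|Y|\le b$, a second batch of at most $b-1$ sub-tasks separates $Y$, for a total of at most $k$.

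Suppose some result differs from $z$, first at $j$. Then $|Y|\le m_j\le m_1$. Also $|Y|\le|\mathcal L|/2\le k$, by the choice of $z_j$. Thus $|Y|\le b$.

Suppose all results agree with $z$. If $t=q$ or $m_{t+1}=1$, the rest of $P$ separates $Y$, for a total of $q\le k$. Otherwise $t=k+1-b$ and $m_2,\dots,m_t\ge2$, so
$$|Y|\le2k-b-2(t-1)=b.$$
Together with Proposition 1, this proves the first claim.

In a cyclic allocation, the first $a=\lfloor M/2\rfloor+1$ sub-tasks share the workers $a,\dots,\rho$. Since $(a-1)(u+1)\le Mu\le s$, we have $\rho-a+1\ge ua$. Hence $k^*\ge a>M/2$. ∎

Combining this with Proposition 2 and Corollary 1 settles cyclic allocations for every number of batches, whether or not $n$ divides $p$.

**Corollary 2.** *Every cyclic allocation has $c_1(\mathbf A)=M$ and $c_r(\mathbf A)=\min\{k^*,M\}$ for all $r\ge2$.*

## V. A Single Batch

For the cyclic allocation with $u=1$ and $p=n>\rho$, we have $k^*=\lfloor s/2\rfloor+1$ by [5, Proposition 2]. Corollary 2 then gives $c_1=s$ and $c_2=\lfloor s/2\rfloor+1$, so giving up adaptivity can nearly double the cost. For other allocations, $M$ may be far larger than $k^*$. Nevertheless, the loss is always bounded by a constant factor.

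**Theorem 3.** *For every allocation with replication $s+u$ and every response table, each inclusion-minimal set separating $\mathcal L$ has at most $\min\{3k^*+2,M\}$ elements. In particular, $c_1(\mathbf A)\le\min\{3k^*+2,M\}$.*

The proof is in Appendix B. The protocol simply starts with all sub-tasks and discards them one at a time for as long as the rest separate $\mathcal L$.

**Remark 2.** Two questions remain open. The best constant $\gamma$ in a general bound $c_1\le\gamma k^*+O(1)$ lies between 2 and 3, and we have not determined it. We also do not know whether two batches can require $k^*+1$ computations for arbitrarily large $k^*$.

## Appendix

### A. Proof of Proposition 3

We begin with an unbalanced allocation of six sub-tasks to twenty workers. In the table, a string such as 1245 lists the sub-tasks of a worker. Each worker reports the same value on all its sub-tasks.

| Workers of each of the two types | 1 | 1 | 3 | 3 | 1 | 1 |
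|---|---|---|---|---|---|---|
| Type reporting 1 | 1 | 12 | 123 | 1234 | 1245 | 12456 |
| Type reporting 0 | 12356 | 2356 | 3456 | 456 | 56 | 6 |

Every sub-task has $11=s+u$ workers.

*The value of $k^*$.* Sub-tasks $1,2,3$ share at least three workers. A set of four sub-tasks containing both 3 and 4 can be held only by the three workers 1234 or only by the three workers 3456. Any other set of four can be held only by workers among 1245, 12456, 12356 and 2356. It is not held by all four, since they share only two sub-tasks. Hence $k^*=3$.

*The attack.* For $0\le j\le6$, let $x^j$ be 1 on the first $j$ sub-tasks and 0 on the rest. In the $i$th column of worker types, the type reporting 1 has largest sub-task $i$, and the type reporting 0 has smallest sub-task $i$. So $x^j$ contradicts exactly one type in each column, and $|B(x^j)|=10$.

A first batch containing $a$ of the six sub-tasks splits these seven candidates into $a+1$ runs of consecutive ones. Some run has at least $\lceil7/(a+1)\rceil$ members. The second batch must then contain every sub-task at which two consecutive members of that run differ. The total is at least $a+\lceil7/(a+1)\rceil-1\ge4$.

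*Balancing.* Take disjoint copies of this allocation indexed by the grid $[\rho]^4$. Suppose worker $w$ has $5-\delta$ sub-tasks, where $0\le\delta\le4$. For each grid line parallel to one of the first $\delta$ axes, add a sub-task assigned to the $\rho$ copies of $w$ on that line.

Every worker now has five sub-tasks. Each new sub-task shares at most one worker with any other sub-task, so $k^*$ remains 3. The attack still applies in one copy, with all other reports equal to 0. ∎

### B. Proof of Theorem 3

Let $S$ be an inclusion-minimal separating set of size $m\ge1$. For a nonempty set $H$ of candidates, let $V(H)$ be the set of sub-tasks in $S$ that are nonconstant on $H$.

*Step 1: choosing $m+1$ candidates.* By minimality, for every $i\in S$ there are two candidates that differ at $i$ and nowhere else in $S$. Start with the partition of $\mathcal L$ into one part, and process each $i\in S$ once. The pair belonging to $i$ still lies in one part. Split that part in two, according to whether coordinate $i$ has the value it takes in the first member of the pair.

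This produces $m+1$ nonempty parts. Let $Y$ contain one candidate from each. Corollary 1 already gives $m\le M$.

For nonempty $H\subseteq Y$, the number of parts meeting $H$ grows from 1 to $|H|$ during the process. It grows by at most one per split, and only when $i\in V(H)$. Thus
$$|V(H)|\ge|H|-1. \tag{5}$$
Call $H$ *tight* if equality holds. Singletons and $Y$ itself are tight.

*Step 2: finding a center.* We use the standard uncrossing argument. If tight sets $H,H'$ intersect, then
$$V(H\cup H')=V(H)\cup V(H'),\qquad V(H\cap H')\subseteq V(H)\cap V(H').$$
Adding (5) for the union and the intersection shows that both are tight and that the inclusion is an equality.

Three pairwise intersecting tight sets $H_1,H_2,H_3$ have a common element. Otherwise the tight set $H=(H_1\cup H_2)\cap H_3$ is the disjoint union of the tight sets $H_1\cap H_3$ and $H_2\cap H_3$. The identities above give
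$$V(H)=V(H_1\cap H_3)\cup V(H_2\cap H_3),$$
which has at most $|H|-2$ elements, contradicting (5).

By repeatedly replacing two sets with their intersection, the same conclusion holds for any pairwise intersecting family of tight sets. In particular, some $x^0\in Y$ lies in every tight set of size greater than $(m+1)/2$.

*Step 3: counting workers.* For a worker $w$, let $H_w=\{x\in Y:w\notin B(x)\}$, and let $I_w$ be the set of sub-tasks in $S$ not assigned to $w$. Double counting gives
$$\sum_w\bigl(|H_w\setminus\{x^0\}|-|I_w|\bigr)\ge m(n-s)-m(n-\rho)=mu.$$
If $H_w$ is empty, the summand is at most 0. Otherwise $V(H_w)\subseteq I_w$, because all members of $H_w$ agree with the reports of $w$. By (5), the summand is then at most 1. It equals 1 only if $H_w$ is tight, $x^0\notin H_w$ and $I_w=V(H_w)$. At least $mu$ workers therefore have these three properties. Call them *good*.

*Step 4: extracting a sub-matrix.* By Step 2, the maximal tight subsets of $Y\setminus\{x^0\}$ partition that set into blocks of size at most $(m+1)/2$. Treat each block as a group, and merge the two smallest groups for as long as there are at least four. A merged group has at most $m/2$ candidates. We end with at most three groups, each of size at most $(m+1)/2$.

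For each good worker, $H_w$ lies in one block. So some group accounts for at least $mu/3$ good workers. Every sub-task of $S$ missed by one of these workers lies in $V(H)$ for a block $H$ of that group. The number of such sub-tasks is at most
$$\sum_H(|H|-1)\le\frac{m+1}{2}-1.$$
Hence at least $(m+1)/2$ sub-tasks have at least $mu/3$ workers in common. By (1), $k^*\ge\lfloor m/3\rfloor$, that is, $m\le3k^*+2$. ∎
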